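\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newtheorem{remark}{Remark}

\newcommand{\qedstar}{\hfill $\star$}
\newcommand{\qed}{\hfill $\square$}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\epsilon}
\newcommand{\bz}{{\boldsymbol{z}}}
\newcommand{\bk}{{\boldsymbol{k}}}
\newcommand{\bh}{{\boldsymbol{h}}}
\newcommand{\bC}{{\boldsymbol{C}}}
\newcommand{\algo}{\mathcal{A}}
\newcommand{\risk}{\mathsf{R}}
\newcommand{\co}{\mathsf{c}}
\newcommand{\dist}{\mathrm{dist}}

\title{\LARGE \bf Learning by Compression from Dependent Data: \\ the Law-of-Large-Numbers Rate \\ under $\beta$-Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
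\maketitle

\begin{abstract}
Garatti and Campi proved that, with $N$ independent examples, the risk of a learning algorithm based on preferent compression is at most $\bk/N+O(1/\sqrt N)$ at any fixed confidence, where $\bk$ counts the examples that are retained or misclassified. We remove the independence assumption. Let $\bk_s$ also count the examples observed fewer than $s$ time steps away from a retained one. If the mixing coefficients of the data satisfy $\sum_{g\ge3}\beta_g\ln\ln g<\infty$, then, for every $s$, the risk is at most
$$
\frac{\bk_s}{N}+O\left(\beta_s\ln\frac{\ee}{\beta_s}\right)+O\left(\frac1{\sqrt N}\right),
$$
with constants that depend neither on $s$ nor on $\bk_s$. The independent case is $s=1$, $\beta_1=0$. We also determine, up to constant factors and for every summable mixing rate, the worst-case gap between risk and empirical risk for compressions of size $k$. At fixed confidence its order is $\min_s\{sk/N+\beta_s\}+1/\sqrt N$. The lower bound comes from a stationary process built on secret sharing.
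\end{abstract}

\section{Introduction}

Suppose that $\bz_1,\bz_2,\ldots$ have a common distribution $\pi$, and that the probability of an event $A$, chosen in advance, is estimated by its observed frequency. This estimate can be accurate to order $1/\sqrt N$ without the observations being independent. If $\beta_g$ is the mixing coefficient at lag $g$ (Definition \ref{def:beta}), Chebyshev's inequality gives
\begin{equation}\label{eq:fixed}
\Pr\left\{\pi(A)\le\frac1N\sum_{t=1}^N\mathbf 1(\bz_t\in A)+\sqrt{\frac{1/4+\sum_{g\ge1}\beta_g}{\delta N}}\right\}\ge1-\delta .
\end{equation}
Summable dependence therefore affects only the constant in the margin.

In machine learning, the event of interest is the set on which a hypothesis fails, and it is determined by the same data that are used to assess it. Compression schemes \cite{LW,FW} handle this circularity for hypotheses that can be rebuilt from part of the training set. Their guarantees improve when the compression is \emph{stable}, or \emph{preferent}, which means that deleting examples that were not retained leaves it unchanged \cite{BHMZ,HK,CG}.

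Our starting point is the work of Garatti and Campi \cite{GC}. They show that, for every preferent scheme, the risk exceeds $\bk/N$ by at most $O(1/\sqrt N)$, where the \emph{complexity} $\bk$ is the number of examples that are retained or on which the hypothesis fails. The independent case is by now understood in fine detail. Paccagnan and Tirlea \cite{PT} proved that the bound of \cite{CG} is tight, and Calafiore \cite{Cal} identified the best additive margin for rules of LP type as a Kolmogorov--Smirnov quantile, which is at most $\sqrt{\ln(1/\delta)/(2N)}$ for $\delta\le1/2$. None of these results applies to data collected along one trajectory of a dynamical system.

The usual route to dependent data is blocking \cite{Berbee,Yu}: one discards regularly spaced stretches of length $s$ and treats the remaining blocks as independent. This route meets three obstacles here. The discarded stretches contain retained examples, and deleting a single one of them can change the hypothesis completely. The sample size drops to $N/s$, so that even geometric mixing leads to a margin of order $\sqrt{\ln N/N}$, with the logarithm that \cite{GC} eliminated. Finally, blocking costs $(N/s)\beta_s$ in confidence, which rules out small values of $s$.

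This paper extends the theorem of \cite{GC} to $\beta$-mixing data and avoids all three losses. The complexity is enlarged by a time window around each retained example, its coefficient stays equal to one, and the margin stays of order $1/\sqrt N$ (Theorem \ref{th:main}). A companion bound attains this rate under the same summability condition as \eqref{eq:fixed} (Theorem \ref{th:emp}), and is optimal up to constants for every summable mixing rate (Theorem \ref{th:minimax}). We know of no earlier risk bound for general preferent schemes under $\beta$-mixing.

Two of the ideas we use are borrowed. Treating deleted examples as a test set underlies the proofs in \cite{BHMZ,HK,Berger,PT}, and deleting about $\sqrt N$ of them corresponds to the choice made in \cite{GC}. Leaving out a window around a test example goes back at least to \cite{BCN}, and has been used for the missing mass of Markov chains \cite{PMT,Sk}. A related trade-off, of the form $\min_s\{s/N+\beta_s\}$, appears in \cite{BP} for the marginal coverage of split conformal prediction. Our technical contribution is a way to remove many windows at once when some of them fail to separate the past from the future.

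Section \ref{sec:setup} gives the setting and recalls the result of \cite{GC}. Section \ref{sec:results} states the new bounds and compares the risk with the empirical risk. The upper bounds are proved in Section \ref{sec:proofs}, and the lower bounds in the appendices.

\section{Preferent compression and dependent examples}\label{sec:setup}

\subsection{Notation}

Examples belong to a measurable space $\mathcal Z$. The random examples $\bz_1,\bz_2,\ldots$ all have distribution $\pi$. They need be neither independent nor stationary. For integers $v\le u$, the \emph{interval} $[v,u]$ is $\{v,\ldots,u\}$, and $\bz_I=(\bz_t)_{t\in I}$. The distance between two sets of indices is the least distance between their elements, and is $+\infty$ if one set is empty.

A compression function $\co$ maps each finite multiset $U$ of examples to a sub-multiset $\co(U)$. A learning algorithm $\algo$ maps finite multisets to hypotheses. A list used as an argument stands for the corresponding multiset. The loss $\ell(h,z)$ is $0$ if the hypothesis $h$ is \emph{appropriate} for $z$, and $1$ otherwise. The risk and the empirical risk are
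$$
\risk(h)=\pi\{z:\ell(h,z)=1\},\qquad \hat\risk(h)=\frac1N\sum_{t=1}^N\ell(h,\bz_t).
$$
We write $\bh=\algo(\bz_{[1,N]})$. The set $\bC\subseteq[1,N]$ contains the positions of the examples that form $\co(\bz_{[1,N]})$, the earliest positions being used for repeated examples. All maps are assumed measurable. For a confidence parameter $\delta\in(0,1)$, we abbreviate
$$
L=\ln(4/\delta).
$$

\begin{definition}[mixing coefficients]\label{def:beta}
For $g\ge1$, $\beta_g$ is the supremum, over $t\ge1$ and $n\ge t+g$, of the total variation distance $\sup_A|P(A)-P'(A)|$ between the law $P$ of $(\bz_{[1,t]},\bz_{[t+g,n]})$ and the product $P'$ of its two marginals. \qedstar
\end{definition}
The sequence $\beta_g$ is nonincreasing. It vanishes for independent data, and it decays geometrically for stationary geometrically ergodic Markov chains; see \cite{Bradley}.

\subsection{The risk bound for independent examples}

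\begin{property}[preference]\label{pref}
If $\co(U)\subseteq V\subseteq U$, then $\co(V)=\co(U)$. \qedstar
\end{property}
This is equivalent to the formulation in \cite{GC}, by \cite[Lemma 3]{CG}. We call $(\algo,\co)$ a \emph{preferent scheme} if $\co$ has Property \ref{pref} and $\algo=\rho\circ\co$ for some reconstruction function $\rho$. Our upper bounds use this assumption only through the implication
\begin{equation}\label{eq:stab}
\bC\subseteq K\subseteq[1,N]\quad\Longrightarrow\quad\algo(\bz_K)=\bh .
\end{equation}
The complexity $\bk$ is the number of $t\in[1,N]$ such that $t\in\bC$ or $\ell(\bh,\bz_t)=1$.

\begin{theorem}[{\cite[Theorems 3 and 4, and Section 4]{GC}}]\label{th:GC}
For a preferent scheme, independent examples and any $\delta\in(0,1)$,
$$
\Pr\left\{\risk(\bh)\le\frac\bk N+\frac{\max\{1,2\ln(1/\delta)\}}{\sqrt N}\right\}\ge1-\delta .
$$
\qedstar
\end{theorem}

The \emph{probability of change of compression}, also bounded in \cite{GC}, is a particular risk. Take $\algo=\co$, and let $\ell(h,z)=1$ exactly when compressing $h$ together with $z$ does not return $h$. By preference, $\bh$ is then appropriate for every $\bz_t$ with $t\notin\bC$. All the upper bounds below therefore cover this quantity too.

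\section{New convergence results under mixing}\label{sec:results}

With dependent data, a retained example carries information about its neighbours in time. We include these neighbours in the complexity.

\begin{definition}[windowed complexity]
For an integer $s\ge1$,
$$
\bk_s=\big|\{t\in[1,N]:\ \dist(t,\bC)<s\ \text{ or }\ \ell(\bh,\bz_t)=1\}\big| .
$$
\qedstar
\end{definition}
Thus $\bk_1=\bk$ and $\bk_s\le\bk+2(s-1)|\bC|$. The algorithm is not modified, and it is still run on all the data. Let
$$
\omega(g)=\log_2(2+4\log_2g),\qquad B_s=\sum_{g=1}^{s-1}\omega(g)\beta_g .
$$

\begin{theorem}\label{th:main}
Consider a preferent scheme, an integer $s\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\risk(\bh)\le\frac{\bk_s}N+\frac{8\beta_s}\delta\ln\frac{\ee^2}{\beta_s}+12\sqrt{\left(1+\frac{B_s}\delta\right)\frac LN},
\end{equation}
where the middle term is zero if $\beta_s=0$. If $s=1$ and $\beta_1=0$, the last term can be replaced by
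\begin{equation}\label{eq:iid}
\sqrt{\frac{\ln(1/\delta)}{2N}}+\frac{\ln(1/\delta)}{2N}.
\end{equation}
\qedstar
\end{theorem}
{\bf Proof.} See Section \ref{sec:proof-main}. \qed

\medskip
Suppose that $\sum_{g\ge3}\beta_g\ln\ln g<\infty$, so that $B_s$ is bounded. Let $s_N$ be the least $s$ with $\beta_s\ln(\ee^2/\beta_s)\le\delta/\sqrt N$. Then \eqref{eq:main} gives
$$
\Pr\left\{\risk(\bh)\le\frac{\bk_{s_N}}N+O\left(\frac1{\sqrt N}\right)\right\}\ge1-\delta,
$$
uniformly over schemes and over the value of the complexity. Geometric mixing gives $s_N=O(\ln N)$, and independent data give $s_N=1$. The margin \eqref{eq:iid} is smaller than that of Theorem \ref{th:GC} for all $N$ and $\delta$, so Theorem \ref{th:main} contains Theorem \ref{th:GC}.

In applications, each $\beta_g$ can be replaced by a known upper bound not exceeding $1$. Appendix \ref{app:examples} shows that $\bk_s$ cannot be replaced by $\bk_{s-1}$ in \eqref{eq:main}, and that fast decay of correlations is not a substitute for $\beta$-mixing.

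\subsection{The gap between risk and empirical risk}

The next bound accepts a constant factor on the size of the windows. In return it removes both the logarithm in the middle term of \eqref{eq:main} and the weight $\omega(g)$. Define
$$
\sigma_q^2=\frac14+\sum_{g=1}^{q-1}\beta_g,\qquad
\mu(N,\delta)=\min_{q\ge1}\left\{\sqrt{\frac{6\sigma_q^2L}N}+\frac{2qL}N+\frac{110\beta_q}\delta\right\}.
$$

\begin{theorem}\label{th:emp}
Consider a preferent scheme, an integer $s\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$,
\begin{equation}\label{eq:emp}
\risk(\bh)\le\hat\risk(\bh)+\frac{16s|\bC|}N+\frac{110\beta_s}\delta+\mu(N,\delta).
\end{equation}
If $\sum_g\beta_g<\infty$, then $\limsup_{N\to\infty}\sqrt N\mu(N,\delta)\le\sqrt{6\sigma_\infty^2\ln(4/\delta)}$. \qedstar
\end{theorem}
{\bf Proof.} See Section \ref{sec:proof-emp}. \qed

\medskip
The best window depends on $|\bC|$. It can be selected after seeing the data.

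\begin{corollary}\label{cor:adapt}
For a preferent scheme and $\delta\in(0,1)$, with probability at least $1-\delta$,
$$
\risk(\bh)\le\hat\risk(\bh)+\frac{16s|\bC|}N+900\,\eps
$$
holds simultaneously for all $\eps$ and $s$ such that $\mu(N,\delta)\le\eps\le1$ and $\beta_s\le\delta\eps/(\log_2(2/\eps))^2$. \qedstar
\end{corollary}
{\bf Proof.} We may assume $\mu(N,\delta)\le1$. Let $n=\lfloor\log_2(1/\mu(N,\delta))\rfloor$ and, for $0\le j\le n$, let
$$
\delta_j=\frac\delta4\left(\frac1{(j+1)^2}+\frac1{(n-j+1)^2}\right),
$$
so that $\sum_j\delta_j\le\delta$. Let $s_j$ be the least $s$ with $\beta_s\le\delta2^{-j}/(j+1)^2$. For each $j$ for which $s_j$ exists, apply Theorem \ref{th:emp} with $s_j$ and $\delta_j$. We have $110\beta_{s_j}/\delta_j\le440\cdot2^{-j}$. Moreover, $\ln(4c/\delta)\le cL$ for $c\ge1$, whence
$$
\mu(N,\delta_j)\le\frac\delta{\delta_j}\,\mu(N,\delta)\le4(n-j+1)^22^{-n}\le9\cdot2^{-j}.
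$$
Given $\eps$ and $s$ as in the statement, take $j=\lfloor\log_2(1/\eps)\rfloor\le n$. Then $s_j$ exists, $s_j\le s$, and $449\cdot2^{-j}\le900\,\eps$. \qed

\medskip
We now turn to optimality. Fix a nonincreasing sequence $b_g\ge0$ and an integer $k$ with $1\le k\le N$. Let $\mathcal E_b(N,k,\delta)$ be the infimum of the $\eps>0$ such that
$$
\Pr\{\risk(\bh)\le\hat\risk(\bh)+\eps\}\ge1-\delta
$$
for all stationary sequences with $\beta_g\le b_g$ for every $g$, and all preferent schemes with $|\co(U)|\le k$ for every $U$. Put
$$
\Delta=\min\left\{1,\ \min_{s\ge1}\left(\frac{sk}N+\frac{b_s}\delta\right)\right\}.
$$

\begin{theorem}\label{th:minimax}
If $\delta\le1/8$ and $L\le N$, then
\begin{align*}
\mathcal E_b(N,k,\delta)&\ge\max\left\{\frac\Delta{50},\ \frac1{14}\sqrt{\frac LN}\right\},\\
\mathcal E_b(N,k,\delta)&\le\left(110+\frac{2L}k\right)\Delta+\sqrt{6\Big(\frac14+\sum_gb_g\Big)\frac LN}.
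\end{align*}
\qedstar
\end{theorem}
{\bf Proof.} See Appendix \ref{app:lower} for the lower bound, and the end of Section \ref{sec:proof-emp} for the upper bound. \qed

\medskip
For summable $b$ and $k\ge L$, the two bounds agree up to a factor that depends only on $\sum_gb_g$. In particular, the division of $b_s$ by $\delta$ is unavoidable. For fixed $\delta$, they agree in order for all $k$. In the following cases, $\delta\le1/8$ and $b$ are fixed, and the estimates are uniform in $k$.

\medskip\noindent
\textbf{Case 1: $b_g=\ee^{-cg}$ with $c>0$.} Here
$$
\mathcal E_b=\Theta\left(\frac kN\ln\frac{\ee N}k+\frac1{\sqrt N}\right).
$$
By Corollary \ref{cor:adapt} with $\eps=\max\{\mu(N,\delta),|\bC|/N\}$, the upper bound also holds with the observed $|\bC|$ in place of $k$. The worst-case margin of the empirical risk is $O(1/\sqrt N)$ exactly when $k=O(\sqrt N/\ln N)$. Since $\bk/N\le\hat\risk(\bh)+k/N$, the choice $k=\lceil\sqrt N\rceil$ shows that the bound $\bk/N+O(1/\sqrt N)$ does not hold uniformly over this class. Some enlargement of the complexity is thus necessary. \qedstar

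\medskip\noindent
\textbf{Case 2: $b_g=g^{-\alpha}$ with $\alpha>1$.} Here
$$
\mathcal E_b=\Theta\left(\Big(\frac kN\Big)^{\frac\alpha{\alpha+1}}+\frac1{\sqrt N}\right),
$$
which is $O(1/\sqrt N)$ exactly when $k=O(N^{(\alpha-1)/(2\alpha)})$. \qedstar

\medskip\noindent
\textbf{Case 3: $b_g=g^{-\alpha}$ with $0<\alpha<1$.} The coefficients are not summable, but $q=\lceil N^{1/(\alpha+1)}\rceil$ gives $\mu(N,\delta)=O(N^{-\alpha/(\alpha+1)})$. Theorem \ref{th:emp} and the lower bound of Theorem \ref{th:minimax} then give $\mathcal E_b=\Theta((k/N)^{\alpha/(\alpha+1)})$. \qedstar

\section{Proofs of Theorems \ref{th:main} and \ref{th:emp}}\label{sec:proofs}

Throughout this section $N$ and $s$ are fixed, auxiliary random variables are written in ordinary type, and $0\cdot\infty=0$.

\subsection{A weighted hold-out inequality}

The first lemma is a form of the maximal coupling used in Berbee's lemma \cite{Berbee}, expressed through densities. It supplies one family of weights that serves for all ways of cutting the sample.

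\begin{lemma}\label{lem:dec}
For every interval $I=[v,u]\subseteq[1,N]$ and every integer $t<v$ there is a function $W_t(I)$ of $(\bz_{[1,t]},\bz_I)$, with $0\le W_t(I)\le1$ and $W_t(I)=1$ for $t\le0$, such that the following hold.
\begin{itemize}
\item[(i)] For fixed $t$ and $v$, the sequence $1-W_t([v,u])$, $u=v,\ldots,N$, is a martingale with mean at most $\beta_{v-t}$.
\item[(ii)] Let $I_1,\ldots,I_m$ be intervals, and let $\max I_{i-1}\le t_i<\min I_i$ for $2\le i\le m$. For every measurable $F$ with $0\le F\le\infty$,
$$
\E\Big[F(\bz_{I_1},\ldots,\bz_{I_m})\prod_{i=2}^mW_{t_i}(I_i)\Big]\le\E\big[F(\bz^1_{I_1},\ldots,\bz^m_{I_m})\big],
$$
where $\bz^1,\ldots,\bz^m$ are independent copies of the whole sequence. \qedstar
\end{itemize}
\end{lemma}
{\bf Proof.} Let $1\le t<v$. Denote by $P$ the law of $(\bz_{[1,t]},\bz_{[v,N]})$, by $P'$ the product of its two marginals, and by $P\wedge P'$ the largest measure below both. The density $w$ of $P\wedge P'$ with respect to $P$ lies between $0$ and $1$, and $\int(1-w)\,\mathrm dP$ is the total variation distance between $P$ and $P'$. Define
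$$
W_t([v,u])=\E\big[w(\bz_{[1,t]},\bz_{[v,N]})\mid\bz_{[1,t]},\bz_{[v,u]}\big].
$$
This gives (i). For every nonnegative function $H$ of $(\bz_{[1,t]},\bz_{[v,u]})$,
\begin{equation}\label{eq:onecut}
\E\big[H\,W_t([v,u])\big]=\int H\,\mathrm d(P\wedge P')\le\int H\,\mathrm dP'.
\end{equation}
In (ii), the first $m-1$ arguments of $F$ and all the weights but the last are functions of $\bz_{[1,t_m]}$. By \eqref{eq:onecut}, the expectation does not decrease if we drop the last weight and replace $\bz_{I_m}$ by an independent copy. Integrate this copy out and use induction on $m$. \qed

\medskip
Write $W(I)=W_{\min I-s}(I)$ and $W_v^*=\min_{v\le u\le N}W([v,u])$, with $W_v^*=1$ for $v>N$. Part (i) and Doob's maximal inequality give, for $x>0$,
\begin{equation}\label{eq:doob}
\E[1-W(I)]\le\beta_s,\qquad\Pr\{1-W^*_v\ge x\}\le\frac{\beta_s}x,\qquad\E[1-W_v^*]\le\beta_s\ln\frac\ee{\beta_s}.
\end{equation}
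The third inequality follows by integrating $\min\{1,\beta_s/x\}$ over $0<x\le1$.

Let $\mathcal T$ be a deterministic family of disjoint intervals in $[1,N]$, called \emph{test intervals}. Let $K$ be the set of indices in $[1,N]$ at distance at least $s$ from all of them, and call the maximal intervals of $K$ \emph{training intervals}. List the test and training intervals together from left to right as $I_1,\ldots,I_m$, and set
$$
\Omega_{\mathcal T}=\prod_{i=2}^mW_{t_i}(I_i),\qquad t_i=\max\{\max I_{i-1},\ \min I_i-s\}.
$$
The factor of $I_i$ is $W(I_i)$ unless $I_{i-1}$ and $I_i$ are test intervals at distance less than $s$. Also, a training interval $I_i$ with $i\ge2$ starts at $\max I_{i-1}+s$, and $I_{i-1}$ is a test interval. Indeed, if $v>1$, $v\in K$ and $v-1\notin K$, then $v-s$ must be the right endpoint of a test interval.

\begin{lemma}\label{lem:hold}
For $T\in\mathcal T$, let $f_T$ satisfy $0\le f_T\le\infty$ and $\E[f_T(h,\bz_T)]\le1$ for every fixed hypothesis $h$. Then
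$$
\E\Big[\mathbf 1\big(\dist(T,\bC)\ge s\text{ for all }T\in\mathcal T\big)\ \Omega_{\mathcal T}\prod_{T\in\mathcal T}f_T(\bh,\bz_T)\Big]\le1 .
$$
\qedstar
\end{lemma}
{\bf Proof.} When the indicator is one, $\bC\subseteq K$, and so $\bh=\algo(\bz_K)$ by \eqref{eq:stab}. Make this substitution, drop the indicator, and apply Lemma \ref{lem:dec}(ii). The data in different intervals are now independent. Given the training intervals, the hypothesis is fixed and the factors $f_T$ are independent, each with mean at most one. \qed

\subsection{Proof of Theorem \ref{th:main}}\label{sec:proof-main}

Let $G$ be the set of indices in $[1,N]$ not counted in $\bk_s$. Put $\gamma=|G|/N$ and $a=1-\risk(\bh)$. The quantity to be bounded is $\gamma-a=\risk(\bh)-\bk_s/N$.

\medskip\noindent
\emph{Step 1: averaging over test sets.} Regard $J\subseteq[1,N]$ as a family of one-point test intervals, and use $f(h,z)=(1-\ell(h,z))/(1-\risk(h))$, with $0/0=0$ and $1/0=\infty$. Multiply the inequality of Lemma \ref{lem:hold} by $\theta^{|J|}(1+\theta)^{-N}$ and sum over $J$. This shows that, for every $\theta>0$,
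$$
M_\theta=(1+\theta)^{-N}\sum_{J\subseteq G}(\theta/a)^{|J|}\,\Omega_J\qquad\text{satisfies}\qquad\E[M_\theta]\le1 .
$$

\medskip\noindent
\emph{Step 2: a lower bound on $M_\theta$ for each sample.} Call $(t,u)$ a \emph{close pair} if $0<u-t<s$. Let $V_t=W(\{t\})W^*_{t+s}$ and $d_{tu}=1-W_t(\{u\})$. All weights lie between $0$ and $1$, so the description of the factors of $\Omega_J$ gives
$$
\Omega_J\ge\prod_{t\in J}V_t\prod_{\text{close pairs in }J}(1-d_{tu}).
$$
Fix the sample and any $\tilde a>0$ with $\tilde a\ge a$, and let $x=\theta/\tilde a$. Let $Q$ be the law of a random set $J\subseteq G$ that contains each $t\in G$ independently, with probability $xV_t/(1+xV_t)$. This probability is at most $p=x/(1+x)$. Then
\begin{align*}
(1+\theta)^NM_\theta&\ge\prod_{t\in G}(1+xV_t)\cdot\E_Q\prod_{\text{close pairs in }G}\big(1-d_{tu}\mathbf 1(t,u\in J)\big)\\
&\ge\prod_{t\in G}(1+xV_t)\prod_{\text{close pairs in }G}(1-p^2d_{tu}).
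\end{align*}
The second line uses Harris's inequality \cite{Harris}: under a product measure, the mean of a product of nonnegative decreasing functions is at least the product of their means. By concavity, $\ln(1+xV_t)\ge V_t\ln(1+x)$. Moreover,
$$
-\ln(1-p^2d_{tu})\le\frac{p^2d_{tu}}{1-p^2}=\frac{x^2d_{tu}}{1+2x}\le d_{tu}\,x\ln(1+x).
$$
Define
$$
D=\frac1N\sum_{t=1}^N(1-V_t),\qquad D_g=\frac1N\sum_{t=1}^{N-g}d_{t,t+g},\qquad y=\sum_{g=1}^{s-1}\min\{\gamma,D_g\}.
$$
The set $G$ contains at most $|G|$ pairs at any given lag. The sum of $d_{tu}$ over the close pairs in $G$ is therefore at most $Ny$, and we obtain
\begin{equation}\label{eq:key}
\frac1N\ln M_\theta\ge(\gamma-D-xy)\ln(1+x)-\ln(1+\theta).
\end{equation}

\medskip\noindent
\emph{Step 3: choice of $\theta$.} Let $Y=\sum_{g<s}\omega(g)D_g$. By Lemma \ref{lem:dec}(i) and \eqref{eq:doob}, $\E[Y]\le B_s$ and $\E[D]\le\beta_s\ln(\ee^2/\beta_s)$. For $i=0,1,\ldots$ put
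$$
A=1+\frac{B_s}\delta,\qquad\lambda=\sqrt{\frac L{8AN}},\qquad c_i=1+\log_2(i+1),\qquad\theta_i=\lambda c_i2^{-i}.
$$
By Markov's inequality, the inequalities
$$
D\le\frac{4\beta_s}\delta\ln\frac{\ee^2}{\beta_s},\qquad Y\le\frac{4B_s}\delta,\qquad M_{\theta_i}\le\frac{2(i+1)(i+2)}\delta\ \text{ for all }i
$$
hold together outside an event of probability at most $\delta/4+\delta/4+\delta/2$. Assume that they hold. Since $L\ge\ln4$, we have $\ln M_{\theta_i}\le L+2\ln(i+1)\le c_iL$.

We may suppose that $\gamma>a$ and $\gamma>12\sqrt{AL/N}$, since otherwise \eqref{eq:main} is immediate. Take $\tilde a=(a+\gamma)/2$ and choose $i$ with $2^{-i-1}<\tilde a\le2^{-i}$. Then $\tilde a\le\gamma\le2^{1-i}$, and $x=\theta_i/\tilde a$ lies between $\lambda c_i$ and $2\lambda c_i$.

The numbers $c_i$ satisfy $c_i\le2^i$ and $c_i2^{1-i/2}\le3$, and also $c_i\le\omega(g)$ whenever $g\ge2^{i/2}$. Splitting the sum that defines $y$ at $g=2^{i/2}$, we get
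\begin{equation}\label{eq:scales}
c_i\gamma\le2,\qquad c_iy\le c_i2^{i/2}\gamma+Y\le3+Y .
\end{equation}
Now use \eqref{eq:key} with $\theta=\theta_i$, together with $\ln(1+\theta_i)\le\tilde ax$ and the elementary inequality $1/\ln(1+x)\le1/x+1/2$. This gives
$$
\gamma-D-xy\le\left(\tilde ax+\frac{c_iL}N\right)\left(\frac1x+\frac12\right).
$$
Since $\gamma-a=2(\gamma-\tilde a)$, it follows from \eqref{eq:scales} that
\begin{align*}
\gamma-a&\le2D+x(2y+\gamma)+\frac{2c_iL}{Nx}+\frac{c_iL}N\\
&\le2D+2\lambda(8+2Y)+\frac{2L}{N\lambda}+\frac{2L}{N\gamma}
\ \le\ 2D+\left(4\sqrt8+\frac16\right)\sqrt{\frac{AL}N}.
\end{align*}
The last step uses $8+2Y\le8A$ and $\gamma>12\sqrt{AL/N}$. As $4\sqrt8+1/6<12$, this proves \eqref{eq:main}.

\medskip\noindent
\emph{Step 4: independent examples.} If $s=1$ and $\beta_1=0$, then $D=y=0$ almost surely. Let $r=\ln(1/\delta)/N$ and $\theta=\sqrt{2r}+r$, so that $\ln(1+\theta)\le\sqrt{2r}$. With probability at least $1-\delta$ we have $M_\theta\le1/\delta$, and then \eqref{eq:key} gives $\gamma\le\theta/\ln(1+x)\le\tilde a+\theta/2$. Letting $\tilde a$ decrease to $a$ proves \eqref{eq:iid}. \qed

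\subsection{Proof of Theorem \ref{th:emp}}\label{sec:proof-emp}

We shall show that, with probability at least $1-\delta$,
\begin{equation}\label{eq:single}
\risk(\bh)\le\hat\risk(\bh)+\frac{16s|\bC|}N+\frac{110\beta_s}\delta+\sqrt{\frac{6\sigma_s^2L}N}+\frac{2sL}N .
\end{equation}
This is trivial if $2sL\ge N$, so we assume $s/N<1/(2\ln4)<0.37$. Fix $0<\lambda\le1/s$, and put $\eta=\lambda s$ and $d=2s-1$.

\medskip\noindent
\emph{Step 1: test blocks.} For a residue $r$ modulo $d$, let $T_1,\ldots,T_n$ be the nonempty sets $[v,v+s-1]\cap[1,N]$ with $v\equiv r\pmod d$, from left to right. We omit their dependence on $r$ from the notation. These blocks are at mutual distance at least $s$. Call $j$ \emph{free} if $\dist(T_j,\bC)\ge s$. Counting over all $d$ residues, there are $N+s-1$ blocks, each index belongs to $s$ of them, and at most $(3s-2)|\bC|$ of them are not free.

For a fixed hypothesis $h$, let
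$$
X_j(h)=\sum_{t\in T_j}\big(\risk(h)-\ell(h,\bz_t)\big),\qquad\psi_j(h)=\ln\E\big[\ee^{\lambda X_j(h)}\big],
$$
and $y_j(h)=\lambda X_j(h)-\psi_j(h)$. For two binary variables, the total variation distance between their joint law and the product of their laws is twice their absolute covariance. Losses at lag $g$ thus have covariance at most $\beta_g/2$, and $\E[X_j(h)^2]\le|T_j|\sigma_s^2$. Since $\ee^x\le1+x+\frac34x^2$ for $|x|\le1$,
\begin{equation}\label{eq:psi}
\psi_j(h)\le\tfrac34\lambda^2|T_j|\sigma_s^2 .
\end{equation}
Also $|y_j(h)|\le\eta$, because $\psi_j(h)$ and all possible values of $\lambda X_j(h)$ lie in one real interval of length $\eta$.

Let $p=1-\ee^{-2\eta}$ and $f_j(h,\bz_{T_j})=(\ee^{y_j(h)}-\ee^{-2\eta})/p$. This function is nonnegative and has mean one. For $J\subseteq[1,n]$, write $\Omega_J$ for the weight of the family $\{T_j:j\in J\}$. By Lemma \ref{lem:hold},
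$$
M_r=\sum_{J\subseteq\{\text{free }j\}}p^{|J|}(1-p)^{n-|J|}\,\Omega_J\prod_{j\in J}f_j(\bh,\bz_{T_j})\qquad\text{satisfies}\qquad\E[M_r]\le1 .
$$

\medskip\noindent
\emph{Step 2: a change of measure.} Fix the sample and write $y_j=y_j(\bh)$. Call $j$ \emph{bad} if $W(T_j)<1/2$ or $W^*_{\max T_j+s}<1/2$. Let $U$ be the set of $j$ that are free and not bad, and let $\nu=n-|U|$. Let $Q$ be the law of a random set $J_0\subseteq[1,n]$ that contains each $j$ independently with probability $p_j=1-\ee^{-2\eta-y_j}$. Note that
$$
1-\ee^{-\eta}\le p_j\le1-\ee^{-3\eta}\le3(1-\ee^{-\eta})\le3\eta .
$$
We have $pf_j=\ee^{y_j}p_j$ and $1-p=\ee^{y_j}(1-p_j)$. The term of $M_r$ indexed by $J$ is therefore $\ee^{y_1+\cdots+y_n}\,Q\{J_0=J\}\,\Omega_J$. Keep only the terms with $J\subseteq U$. The event $J_0\subseteq U$ has $Q$-probability at least $\ee^{-3\eta\nu}$, and the law of $J_0$ given this event is the law of $J_0\cap U$. By Jensen's inequality,
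\begin{equation}\label{eq:jensen}
\ln M_r\ge\sum_{j=1}^ny_j-3\eta\nu+\E_Q\big[\ln\Omega_{J_0\cap U}\big].
\end{equation}

\medskip\noindent
\emph{Step 3: the cost of the weights.} Each $j\in J_0\cap U$ contributes at most two factors to $\Omega_{J_0\cap U}$: the weight $W(T_j)$, and the weight of the training interval that immediately follows $T_j$, if there is one. There are no other factors. Since $j$ is not bad, each factor $w$ is at least $1/2$, so that $-\ln w\le\ln2$ and $-\ln w\le1.4(1-w)$.

For $j<j'$, let $D_{jj'}=1-W([\max T_j+s,\ \min T_{j'}-s])$, with $D_{jj'}=0$ if this interval is empty. If the successor $j'$ of $j$ in $J_0$ exists and lies in $U$, the second factor of $j$ is $1-D_{jj'}$. The $Q$-probability that $j$ and $j'$ are consecutive elements of $J_0$ is
$$
p_jp_{j'}\prod_{j<i<j'}(1-p_i)\le9\eta\,\kappa_{j'-j},\qquad\text{where }\kappa_m=(1-\ee^{-\eta})\ee^{-\eta(m-1)}.
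$$
The numbers $\kappa_m$, $m\ge1$, are deterministic and sum to one.

Every other $j\in J_0\cap U$ is either the last element of $J_0$ or the predecessor of an element of $J_0\setminus U$. The mean number of such $j$ under $Q$ is at most $1+3\eta\nu$. For their second factors we use $-\ln w\le\ln2$. Substituting in \eqref{eq:jensen}, with $3+3\ln2\le5.1$, gives
$$
\sum_jy_j\le\ln(2M_r)+5.1\,\eta\nu+4.2\,\eta\sum_j(1-W(T_j))+12.6\,\eta\sum_{j<j'}\kappa_{j'-j}D_{jj'}.
$$
Consequently,
\begin{equation}\label{eq:residue}
\sum_jy_j\le\ln(2M_r)+5.1\,\eta\,|\{j\text{ not free}\}|+\eta Z_r,
\end{equation}
where
$$
Z_r=5.1\,|\{j\text{ bad}\}|+4.2\sum_j(1-W(T_j))+12.6\sum_{j<j'}\kappa_{j'-j}D_{jj'}.
$$
By \eqref{eq:doob}, each $j$ is bad with probability at most $4\beta_s$, and $\E[Z_r]\le37.2\,n\beta_s$.

\medskip\noindent
\emph{Step 4: summing over the residues.} By Markov's inequality, with probability at least $1-\delta$ we have both
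$$
\frac1d\sum_rM_r\le\frac2\delta\qquad\text{and}\qquad\sum_rZ_r\le\frac{74.4(N+s-1)\beta_s}\delta\le\frac{110N\beta_s}\delta .
$$
By concavity of the logarithm, the first inequality gives $\sum_r\ln(2M_r)\le dL\le2sL$. By \eqref{eq:psi} and the count in Step 1,
$$
\sum_r\sum_jy_j\ge\eta N\Big(\risk(\bh)-\hat\risk(\bh)-\tfrac34\lambda\sigma_s^2\Big).
$$
Sum \eqref{eq:residue} over $r$ and divide by $\eta N$ to obtain
$$
\risk(\bh)-\hat\risk(\bh)\le\frac{5.1(3s-2)|\bC|}N+\frac{110\beta_s}\delta+\frac34\lambda\sigma_s^2+\frac{2L}{\lambda N}.
$$
The deterministic choice $\lambda=\min\{1/s,\sqrt{8L/(3\sigma_s^2N)}\}$ proves \eqref{eq:single}.

\medskip\noindent
\emph{Step 5: conclusion.} Let $q$ attain the minimum in $\mu(N,\delta)$. If $s\le q$, the last two terms of \eqref{eq:single} add up to at most $\mu(N,\delta)$. If $s>q$, apply \eqref{eq:single} with $q$ in place of $s$. In both cases \eqref{eq:emp} follows.

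If $\sum_g\beta_g<\infty$, monotonicity gives $q\beta_q\to0$. Taking $q=\lceil\eps\sqrt N\rceil$ shows that $\limsup_N\sqrt N\mu(N,\delta)\le\sqrt{6\sigma_\infty^2L}+2\eps L$ for every $\eps>0$. \qed

\medskip
The upper bound in Theorem \ref{th:minimax} is trivial if $\Delta=1$. Otherwise it follows from \eqref{eq:single}, with $|\bC|\le k$ and with the $s$ that attains the minimum in $\Delta$.

\begin{remark}[Why short windows suffice]
A coupling argument needs every cut to separate the past from the future, and so it pays $\beta_s$ in confidence for each cut. Above, we instead average over all sets of cuts. A position at which separation fails removes only the terms that cut there. It thus has roughly the effect of one more retained example, and a fraction $\beta_s$ of such positions raises the bound by about $\beta_s$. \qedstar
\end{remark}

\begin{thebibliography}{99}

\bibitem{BP} R.F. Barber and A. Pananjady. Predictive inference for time series: why is split conformal effective despite temporal dependence? arXiv:2510.02471, 2025.

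\bibitem{Berbee} H.C.P. Berbee. \emph{Random Walks with Stationary Increments and Renewal Theory}. Mathematisch Centrum, Amsterdam, 1979.

\bibitem{Berger} G.O. Berger. Improved compression-based PAC bounds for general scenario decision making. arXiv:2501.08884, 2025.

\bibitem{BHMZ} O. Bousquet, S. Hanneke, S. Moran and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. \emph{Conference on Learning Theory}, 2020.

\bibitem{Bradley} R.C. Bradley. Basic properties of strong mixing conditions. A survey and some open questions. \emph{Probability Surveys}, 2:107--144, 2005.

\bibitem{BCN} P. Burman, E. Chow and D. Nolan. A cross-validatory method for dependent data. \emph{Biometrika}, 81:351--358, 1994.

\bibitem{Cal} G.C. Calafiore. Foundations and limits of risk guarantees for scenario decisions. arXiv:2612.34351, 2026.

\bibitem{CG} M.C. Campi and S. Garatti. Compression, generalization and learning. \emph{Journal of Machine Learning Research}, 24(339):1--74, 2023.

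\bibitem{FW} S. Floyd and M. Warmuth. Sample compression, learnability, and the Vapnik--Chervonenkis dimension. \emph{Machine Learning}, 21:269--304, 1995.

\bibitem{GC} S. Garatti and M.C. Campi. Learning by compression: risk estimates attain the law-of-large-numbers rate. arXiv:2610.13442, 2026.

\bibitem{HK} S. Hanneke and A. Kontorovich. Stable sample compression schemes: new applications and an optimal SVM margin bound. \emph{Algorithmic Learning Theory}, 2021.

\bibitem{Harris} T.E. Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proceedings of the Cambridge Philosophical Society}, 56:13--20, 1960.

\bibitem{LW} N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.

\bibitem{PT} D. Paccagnan and M. Tirlea. Preferent compression bounds are tight. arXiv:2609.36030, 2026.

\bibitem{PMT} A. Pananjady, V. Muthukumar and A. Thangaraj. Just wing it: near-optimal estimation of missing mass in a Markovian sequence. \emph{Journal of Machine Learning Research}, 25, 2024.

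\bibitem{Shamir} A. Shamir. How to share a secret. \emph{Communications of the ACM}, 22:612--613, 1979.

\bibitem{Sk} M. Skorski. Leave-window-out: optimal variance and estimation rates for Markovian missing mass. arXiv:2612.00443, 2026.

\bibitem{Tsy} A.B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{Yu} B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. \emph{Annals of Probability}, 22:94--116, 1994.

\end{thebibliography}

\appendix

\section{Proof of the lower bound in Theorem \ref{th:minimax}}\label{app:lower}

\subsection{The term $\Delta$}

Suppose first that $N\Delta<25k$. Draw independent examples uniformly from the unit interval. Retain the $k$ smallest, or all of them if there are fewer, and let the hypothesis be appropriate only for the retained values. This scheme is preferent, and $\risk(\bh)-\hat\risk(\bh)=k/N>\Delta/25$ almost surely.

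Otherwise, let $s=\lfloor N\Delta/(25k)\rfloor\ge1$ and $m=ks$. Then
\begin{equation}\label{eq:m}
\frac\Delta{50}\le\frac mN\le\frac\Delta{25},\qquad\frac{b_s}\delta\ge\Delta-\frac mN\ge\frac{24m}N .
\end{equation}
We construct a process in which, occasionally, $k$ examples together identify $m$ examples. The tool is the well-known additive version of secret sharing, a notion for which we refer to \cite{Shamir}.

\medskip\noindent
\emph{The process.} Let $\mathbb T=\mathbb R/\mathbb Z$. A \emph{word} consists of $m$ letters $(x_j,\zeta_j)\in\mathbb T\times\mathbb T^{m+1}$, $j=1,\ldots,m$. In an \emph{ordinary} word, the letters are independent and uniform. A \emph{special} word is uniform on the subgroup defined by
$$
\zeta_s+\zeta_{2s}+\cdots+\zeta_{ks}=(0,x_1,\ldots,x_m).
$$
Call the letters numbered $s,2s,\ldots,ks$ the \emph{shares}. The constraint can be solved for any one of the $\zeta_{is}$. Hence, if any share of a special word is deleted, the remaining letters are independent and uniform.

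Let $\Xi_\tau$, $\tau\in\mathbb Z$, be independent words, each special with probability $p=8\delta/N$ and ordinary otherwise. Letter $j$ of word $\tau$, written $\Xi_\tau^j$, is emitted at time $\tau+j$. The example at time $t$ lists the letters emitted at that time:
$$
\bz_t=(\Xi_{t-1}^1,\Xi_{t-2}^2,\ldots,\Xi_{t-m}^m).
$$
This sequence is stationary.

\medskip\noindent
\emph{Its mixing coefficients.} Fix $t$ and $g$. Dependence between the examples up to time $t$ and those from time $t+g$ onward can come only from words that emit on both sides, and there are at most $m$ such words.

If $g>s$, each of these words emits at least $s$ consecutive letters strictly between $t$ and $t+g$, and one of them is a share. Its remaining letters are therefore independent, and $\beta_g=0$.

If $g\le s$, replace the special words among these with ordinary ones. The two sides become independent, while their joint law and each of its two marginals change by at most $mp$ in total variation. By \eqref{eq:m},
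$$
\beta_g\le3mp=\frac{24\delta m}N\le b_s\le b_g .
$$

\medskip\noindent
\emph{The scheme.} Given an ordered $k$-tuple of examples, take the $\zeta$-part of entry number $is$ of the $i$th example, and add these for $i=1,\ldots,k$. Call the tuple \emph{valid} if the first coordinate of the sum is zero. Order tuples lexicographically, identifying $\mathbb T$ with $[0,1)$.

Let $\co(U)$ consist of the examples in the first valid tuple that forms a sub-multiset of $U$, and let $\algo(U)\subset\mathbb T$ be the set of the last $m$ coordinates of its sum. Both are empty if there is no valid tuple. If $\co(U)\subseteq V\subseteq U$, then $V$ has the same first valid tuple as $U$, or neither has one. The scheme is therefore preferent, with $\rho=\algo$ and $|\co(U)|\le k$.

Declare $h$ appropriate for $z$ if the $x$-part of some entry of $z$ belongs to $h$. These parts are uniform and $h$ is finite, so $\risk(\bh)=1$ always.

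\medskip\noindent
\emph{The gap.} In the tuple $(\bz_{t_1},\ldots,\bz_{t_k})$, the $i$th summand comes from the $i$th share of word $t_i-is$. Condition on which words are special. Unless all the summands come from one special word, they are independent and uniform. Almost surely, then, the valid tuples in the sample are exactly those given by the special words with $1-s\le\tau\le N-m$.

Consider the event that some word with $0\le\tau\le N-m$ is special and no word with $1-s\le\tau<0$ is. On this event, the selected word is emitted entirely within $[1,N]$, and $\bh$ is appropriate for the $m$ examples that carry it. Hence $\risk(\bh)-\hat\risk(\bh)\ge m/N\ge\Delta/50$. Since $s\le m\le N/25$ and $\delta\le1/8$, the event has probability at least
$$
(1-\ee^{-pN/2})(1-sp)\ge(1-\ee^{-4\delta})\cdot\frac{24}{25}\ge3\delta\cdot\frac{24}{25}>\delta .
$$
Thus $\mathcal E_b(N,k,\delta)\ge\Delta/50$.

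\subsection{The term $\sqrt{L/N}$}

This is the classical two-point argument. Let $\eps<1/6$ be admissible in the definition of $\mathcal E_b$. Take independent Bernoulli examples with sample mean $\hat p$, the empty compression, and a constant hypothesis. The loss $1-z$ shows that $\Pr\{\hat p>1/2+\eps\}\le\delta$ when the parameter is $1/2$. The loss $z$ shows that $\Pr\{\hat p\le1/2+\eps\}\le\delta$ when it is $1/2+3\eps$.

The Bretagnolle--Huber inequality \cite[Lemma 2.6]{Tsy} gives $P(A)+P'(A^c)\ge\frac12\ee^{-\mathrm{KL}(P'\|P)}$ for any two laws and any event $A$. Here the divergence is at most $36N\eps^2$. Therefore $36N\eps^2\ge\ln(1/(4\delta))\ge L/5$, and $\eps\ge\frac1{14}\sqrt{L/N}$. For $\eps\ge1/6$, the same conclusion follows from $L\le N$. \qed

\section{The window and the type of mixing are necessary}\label{app:examples}

\emph{The window cannot be shortened.} Let $s\ge2$, let $\xi_1,\xi_2,\ldots$ be independent and uniform on the unit interval, and set $\bz_t=(\xi_t,\ldots,\xi_{t+s-1})$. Then $\beta_s=0$. Retain the examples whose first coordinate is at most $1/2$, and let the hypothesis be appropriate for $z$ if some coordinate of $z$ occurs in a retained example. This scheme is preferent and $\risk(\bh)=1$.

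If $\dist(t,\bC)=s-1$, then $\bh$ is appropriate for $\bz_t$, so $t$ is not counted in $\bk_{s-1}$. By the ergodic theorem, such indices have a positive limiting frequency. Hence $\risk(\bh)-\bk_{s-1}/N$ converges almost surely to a positive constant, and \eqref{eq:main} fails with $\bk_{s-1}$ in place of $\bk_s$.

\medskip\noindent
\emph{Decay of correlations is not enough.} Let the coordinates of $\bz_t\in\{-1,1\}^{\mathbb N}$ evolve as independent, stationary, symmetric Markov chains with one-step correlation $\varrho\in(0,1)$. The products of finitely many distinct coordinates form an orthonormal basis of eigenfunctions, a product of $j$ coordinates having eigenvalue $\varrho^j$. By the Markov property, any square-integrable functions of the past and of the future at lag $g$ thus have correlation at most $\varrho^g$.

Retain only the lexicographically smallest example $x$, and let the hypothesis be appropriate for $z$ if $\liminf_n\frac1n\sum_{i\le n}x(i)z(i)>0$. This scheme is preferent. By the strong law of large numbers, the limit is almost surely $\varrho^{|t-u|}>0$ for two training examples $\bz_t$ and $\bz_u$, and it is zero for a fresh independent example. Thus $|\bC|=1$, $\hat\risk(\bh)=0$ and $\risk(\bh)=1$ almost surely, for every $N$ and however small $\varrho$ is.

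\end{document}
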